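# Robot Routing via Freshness: Short Proofs of Hardness and Approximation for Decaying Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the robot routing problem of Dimitrova, Gavran, Majumdar, Prabhu and Soudjani, a robot walks on a graph and collects rewards that accumulate and decay at the nodes. We give short proofs of their hardness and approximation theorems for the long-run average reward, assuming that every survival probability is below 1. Both proofs rest on one observation: the average reward equals the average *freshness*, a weighted sum of powers of the times since the nodes were last visited. These times are pairwise distinct. This yields NP-hardness for every fixed rational survival probability $\gamma\in(0,1)$, whereas the original proof needs $\gamma<1/|V|$. It also yields an $\epsilon$-optimal path, with lower and upper bounds on the value, within the original time bound. A separate argument shows, under the same assumption, that finite memory suffices for exact optimality. This answers a question from the original paper.

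## 1 Introduction

Many routing tasks concern demand that builds up while a location is unattended and is gradually lost if nobody serves it. The *robot routing problem* of Dimitrova et al. [3] models this on a directed graph with $n$ nodes. In each step, every node produces an expected reward $\lambda$, and each waiting reward survives with probability $\gamma$. A robot traverses one edge per step and empties the node it reaches.

The main result of [3] concerns the best long-run average reward and has two halves. Comparing this value with a threshold is NP-hard for $\gamma<1/n$ [3, Theorem 9]. For $\gamma<1$, the value can be approximated within $\epsilon$ in time polynomial in $n(K+1)^n$, where $K=\ln(\epsilon(1-\gamma)/\lambda)/\ln\gamma$ [3, Theorem 13].

We derive both halves by changing when the robot is paid. A robot that returns to a node after $\ell$ steps receives $\lambda(1+\gamma+\dots+\gamma^{\ell-1})$. Suppose that it is instead paid these $\ell$ terms one per step while it is away. The long-run average does not change, and the income in each step is now $\lambda$ times a sum of at most $n$ *distinct* powers of $\gamma$. Such a sum is largest when the last $n$ nodes are all different, which leads to hardness. Dropping the powers from $\gamma^K$ on costs at most one geometric tail, which leads to the approximation.

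**Related work.** The hardness proof in [3] bounds the value by applying the inequality of arithmetic and geometric means to return times. A second counting estimate treats the case of equality and forces $\gamma<1/n$. Here a single pointwise inequality replaces both steps.

The approximation proof in [3] uses two truncated cost functions, an infinite augmented graph, a finite version with two weightings, and a decomposition into strongly connected components. It then invokes known results on mean-payoff graphs. We use one finite graph with one weight, and cite no theorem. The reduction from Hamiltonian cycles and the idea of searching for a best cycle among truncated visit times are both due to [3]. The cycle-deletion argument we use is folklore, and Karp [5] gives a faster way to find the cycle. We know of no other published proof of either theorem.

Times since the last visit also serve as states in the patrol model of Lin et al. [7]. Summing them over a return interval is standard in work on the age of information. In particular, Tripathi, Talak and Modiano [9] show that minimizing the average age on a graph is NP-hard with equal weights. Our hardness proof may be seen as a counterpart for a geometric function of age. The word "freshness" comes from web crawling [2], where Avrachenkov and Borkar [1] study the same reward dynamics without a graph.

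Klaška et al. [6] obtain optimal periodic schedules for payoffs that are eventually affine in the return time, which excludes geometric decay. Our finite-memory argument is an elementary adaptation of ideas from ergodic optimization: follow orbits of bounded loss and pass to a minimal subsystem [4, 8].

**Contributions.**

- For constant $\lambda>0$ and any constant $\gamma\in(0,1)$, we prove an explicit gap between the values of Hamiltonian and non-Hamiltonian graphs (Theorem 4).
- For rational, possibly node-dependent parameters with all $\gamma(v)<1$, we prove the approximation theorem (Theorem 5). As in the proof in [3], the upper bound is a truncated value and need not be the true reward of a path. The printed statement in [3] blurs this distinction, as we explain after Theorem 5.
- If all $\gamma(v)<1$, the algorithm returns an exactly optimal path for all sufficiently large $K$ (Theorem 6). This addition is not used in the other proofs.

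## 2 Problem Formulation

**Preliminaries and notation.** Let $G=(V,E)$ be a finite directed graph with $n=|V|$ and initial node $v_0$. Paths may repeat nodes. Each node $v$ has a rate $\lambda(v)\ge0$ and a survival probability $\gamma(v)\in(0,1]$. We write $\lambda$ and $\gamma$ when these do not depend on $v$. In algorithmic statements, all input numbers are rational and given in binary unless stated otherwise.

**Reward functions.** Put
$$f_v(\ell)=\lambda(v)\sum_{j=0}^{\ell-1}\gamma(v)^j .$$
For a path $\pi=v_0v_1\ldots$, let $\mathsf{Last}_\pi(t)$ be the number of steps since the previous visit to $v_t$, or $t+1$ if there is none. The expected rewards of [3] are
$$r^{(N)}_{\mathsf{sum}}(\pi)=\sum_{t=0}^N f_{v_t}(\mathsf{Last}_\pi(t)),\qquad r_{\mathsf{av}}(\pi)=\liminf_{N\to\infty}\frac{r^{(N)}_{\mathsf{sum}}(\pi)}{N+1}.$$
Their suprema over paths from $v_0$ are $R^{(N)}_{\mathsf{sum}}(v_0)$ and $R_{\mathsf{av}}(v_0)$, with $\sup\emptyset=-\infty$. The *value decision problems* ask whether these values reach a given threshold. An infinite path from $v_0$ is *$\epsilon$-optimal* if its reward is at least $R_{\mathsf{av}}(v_0)-\epsilon$.

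**Ages and freshness.** The *age* $a_t(v)$ is the least $j\in\{0,\dots,t\}$ with $v_{t-j}=v$, or $\infty$ if there is none. The robot occupies one node at a time, so **the finite entries of $a_t$ are pairwise distinct**. The *freshness* of an age vector $a$ is
$$F(a)=\sum_{v:\,a(v)<\infty}\lambda(v)\,\gamma(v)^{a(v)} .$$

**Lemma 1.** *Suppose that all $\gamma(v)<1$, and let $C=\sum_v\lambda(v)/(1-\gamma(v))$. For every infinite path $\pi$ and every $N$, the quantities $r^{(N)}_{\mathsf{sum}}(\pi)$ and $\sum_{t=0}^NF(a_t)$ differ by at most $C$. Hence*
$$r_{\mathsf{av}}(\pi)=\liminf_{N\to\infty}\frac1{N+1}\sum_{t=0}^NF(a_t).$$

*Proof.* Let $s<t\le N$ be consecutive visits to a node $v$. The reward at time $t$ is $f_v(t-s)$. The ages of $v$ at times $s,\dots,t-1$ are $0,\dots,t-s-1$, so $v$ contributes exactly this amount to $F(a_s)+\dots+F(a_{t-1})$. This matches all contributions of $v$ except the reward at its first visit and the freshness from its last visit on. Both lie between $0$ and $\lambda(v)/(1-\gamma(v))$. Sum over $v$. ∎

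**Example 2.** Take the running example of [3], which consists of the cycles $abc$ and $ad$, with $\lambda=1$ and $\gamma=1/2$. Over a late period of $(abcad)^\omega$, the two accounts read as follows.

| node | $a$ | $b$ | $c$ | $a$ | $d$ | total |
|---|---|---|---|---|---|---|
| $16\,\times$ reward | 24 | 31 | 31 | 28 | 31 | 145 |
| $16\,\times$ freshness | 27 | 29 | 30 | 29 | 30 | 145 |

The average is $29/16$. A memoryless strategy ends up in one of the two simple cycles and earns $28/16$ or $24/16$. So optimal strategies can need memory, as shown in [3].

## 3 Finite Horizon Rewards

For completeness we first record the finite-horizon result [3, Theorem 4]. The argument is essentially the original one, and Section 4 does not depend on it.

**Theorem 3.** *The finite-horizon value decision problem is NP-complete for $N$ in unary. For $N$ in binary, $R^{(N)}_{\mathsf{sum}}(v_0)$ is computable in exponential time.*

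*Proof.* For membership in NP, guess the path and evaluate it. For hardness, fix constants $\lambda>0$ and $\gamma\in(0,1]$, so that $f=f_v$ is strictly increasing. We have $\mathsf{Last}_\pi(t)\le t+1$, with equality exactly at first visits. Thus $R^{(n-1)}_{\mathsf{sum}}(v_0)\ge f(1)+\dots+f(n)$ if and only if a Hamiltonian path starts at $v_0$.

For the computation, the pair $(t,a_t)$ determines $v_t$, the node of age $0$. Together with the next node $u$, it determines both $(t+1,a_{t+1})$ and the next reward $f_u(1+\min\{a_t(u),t+1\})$. So we need a heaviest $N$-edge path in an acyclic graph on at most $(N+1)(N+2)^n$ pairs. Dynamic programming finds it, using numbers whose length is polynomial in $N$ and the input size. ∎

## 4 Infinite Horizon Rewards

Throughout this section, $\gamma(v)<1$ for all $v$ unless stated otherwise.

### 4.1 Hardness of the Exact Value

**Theorem 4.** *Let $\lambda>0$ and $\gamma\in(0,1)$ be constant, and put*
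$$H=\lambda(1+\gamma+\dots+\gamma^{n-1}),\qquad \delta=\lambda(\gamma^{n-1}-\gamma^n).$$
*If $G$ has a Hamiltonian cycle, then $R_{\mathsf{av}}(v_0)=H$. Otherwise $R_{\mathsf{av}}(v_0)\le H-\delta/2$.*

*Consequently, the infinite-horizon value decision problem is NP-hard for all fixed rational $\lambda>0$ and $\gamma\in(0,1)$. The same holds if $\gamma\in(0,1)$ is any rational computable in time polynomial in $n$, such as $1/(n+1)$.*

*Proof.* Call a time $t\ge n-1$ *full* if $v_{t-n+1},\dots,v_t$ are all different. At a full time the ages are $0,\dots,n-1$, so $F(a_t)=H$. At any other time the largest age is at least $n$. The $i$-th smallest age is always at least $i-1$, because finite ages are distinct. Hence $F(a_t)\le H-\delta$ at such a time.

Along a repeated Hamiltonian cycle every $t\ge n-1$ is full, so Lemma 1 gives $R_{\mathsf{av}}(v_0)=H$.

Conversely, if $t$ and $t+1$ are both full, then $v_{t+1}=v_{t-n+1}$, and $v_{t-n+1}\ldots v_{t+1}$ is a Hamiltonian cycle. So in a non-Hamiltonian graph, at most one of any two consecutive times is full. Lemma 1 then gives $r_{\mathsf{av}}(\pi)\le H-\delta/2$ for every $\pi$.

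The threshold $H$ is computable in polynomial time, so this is a reduction from the directed Hamiltonian cycle problem. ∎

### 4.2 Approximating the Value

Let $\lambda_*=\max_v\lambda(v)$ and $\gamma_*=\max_v\gamma(v)$, and put $\eta_K=\lambda_*\gamma_*^K/(1-\gamma_*)$.

**Theorem 5.** *Suppose that all $\gamma(v)<1$ and that some infinite path starts at $v_0$. Given an integer $K\ge1$, we can compute an ultimately periodic path $\pi$ from $v_0$, its reward $r_{\mathsf{av}}(\pi)$, and a number $\mu_K$ such that*
$$\mu_K\le r_{\mathsf{av}}(\pi)\le R_{\mathsf{av}}(v_0)\le\mu_K+\eta_K ,$$
*in time polynomial in $(K+1)^n$ and the input size. In particular, $\pi$ is $\epsilon$-optimal when $\eta_K\le\epsilon$.*

*Proof.* Obtain $b_t$ from $a_t$ by replacing every entry that is at least $K$ by $\infty$. The discarded finite ages are distinct, so
$$0\le F(a_t)-F(b_t)\le\lambda_*(\gamma_*^K+\gamma_*^{K+1}+\cdots)=\eta_K.\tag{1}$$

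The vector $b_t$ determines $v_t$, the node of age $0$. A move to $u$ resets the entry of $u$ to $0$, increments the other entries, and replaces $K$ by $\infty$. The vectors reachable from $b_0$ by such moves form a graph with $M\le(K+1)^n$ states. Its paths from $b_0$ correspond to the paths of $G$ from $v_0$. Give the state $b$ the weight $F(b)\in[0,C]$.

Let $\mu_K$ be the largest mean weight of a closed path with between $1$ and $M$ edges, counting its endpoint once. Let $\pi$ go to such a closed path and repeat it forever. By (1) and Lemma 1, $r_{\mathsf{av}}(\pi)\ge\mu_K$.

Now take any path $b_0\ldots b_N$. While it has more than $M$ terms, two of its first $M+1$ terms agree, say $b_i=b_j$ with $i<j$. Deleting $b_i\ldots b_{j-1}$ leaves a path and removes weight at most $\mu_K(j-i)$. At most $M$ terms remain in the end, so
$$\sum_{t=0}^NF(b_t)\le\mu_K(N+1)+MC.\tag{2}$$
By (1) and Lemma 1, $R_{\mathsf{av}}(v_0)\le\mu_K+\eta_K$.

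For the computation, let $W_m(b,b')$ be the largest weight of an $m$-edge path from $b$ to $b'$, not counting its first state. Start from $W_0(b,b)=0$ and $W_0(b,b')=-\infty$ for $b\ne b'$. Then
$$W_{m+1}(b,b'')=F(b'')+\max_{b'\to b''}W_m(b,b'),\qquad \mu_K=\max_{b,\;1\le m\le M}\frac{W_m(b,b)}m .$$
Tracing back the maxima gives $\pi$. Its reward is the mean reward over the second traversal of its loop, where all return times are at most $M$. Only powers $\gamma(v)^j$ with $j\le\max\{K,M\}$ occur, so exact arithmetic takes time polynomial in $K$, $M$ and the input size. ∎

*Remark (comparison with [3, Theorem 13]).* For constant $\lambda$ and $\gamma$, the condition $\eta_K\le\epsilon$ reads $K\ge\ln(\epsilon(1-\gamma)/\lambda)/\ln\gamma$. This is the original choice of $K$. Rounding it up to a positive integer affects the time bound only polynomially, since $K+2\le(K+1)^2$ for $K\ge1$, and $M\le n$ for $K=1$.

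The original statement writes its two bounds as $r_{\mathsf{av}}(\pi_{\mathsf{under}})$ and $r_{\mathsf{av}}(\pi_{\mathsf{over}})$. For the upper one, its proof computes the mean of a path under a truncated weight that overestimates the reward. Our path $\pi$ serves in both roles, with the overestimating weight $F(b)+\eta_K$.

One cannot read $r_{\mathsf{av}}(\pi_{\mathsf{over}})$ as a true reward for all $\epsilon$, unless P = NP. That reading makes $\pi_{\mathsf{over}}$ exactly optimal. For $\lambda=1$, $\gamma=1/2$ and $\epsilon=2n/(n+1)$, the printed time bound is polynomial in $n$, so Theorem 4 would decide Hamiltonicity in polynomial time. The next theorem shows that the literal reading does hold for each instance once $\epsilon$ is small enough.

### 4.3 Optimality with Finite Memory

A deterministic finite-memory strategy generates an ultimately periodic path, and every such path arises in this way. Dimitrova et al. ask whether these strategies suffice for exact optimality.

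**Theorem 6.** *Suppose that all $\gamma(v)<1$ and that some infinite path starts at $v_0$. There is a $K_0$, depending on the instance, such that $\mu_K=R_{\mathsf{av}}(v_0)$ for all $K\ge K_0$. For these $K$, the ultimately periodic path of Theorem 5 is optimal.*

*Proof.* Write $R=R_{\mathsf{av}}(v_0)$. For a finite path $x$, let $\|x\|$ be its number of nodes. Let $\Phi(x)$ be its total freshness, with ages measured within $x$. Whenever the concatenation $xy$ is a path,
$$\Phi(x)+\Phi(y)\le\Phi(xy)\le\Phi(x)+\Phi(y)+C.\tag{3}$$
Indeed, the prefix $x$ affects the age of $v$ along $y$ only before the first visit to $v$ in $y$. There it adds between $0$ and $\lambda(v)/(1-\gamma(v))$ in total.

By (3) and Lemma 1, finite prefixes do not affect $r_{\mathsf{av}}$. Every infinite path eventually stays in one strongly connected component. So there is a component $S$, reachable from $v_0$, such that $R$ is the supremum of $r_{\mathsf{av}}$ over the infinite paths in $S$. For finite paths in $S$, define the *loss* $d(x)=R\|x\|-\Phi(x)$. It has three properties.

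(a) *Always $d(x)\ge-nR$.* Close $x$ into a loop by adding at most $n$ nodes, and repeat the loop. By (3), $R\ge\Phi(x)/(\|x\|+n)$.

(b) *For every $m\ge1$, some $x$ has $\|x\|=m$ and $d(x)\le C$.* Cut any infinite path in $S$ into blocks of $m$ nodes. By (3), its reward is at most $(C+\max_{\|x\|=m}\Phi(x))/m$. The same bound therefore holds for $R$.

(c) *If $x=x'yx''$, then $d(y)\le d(x)+2C+2nR$.* Apply (3) twice, and apply (a) to $x'$ and $x''$.

Call $U\subseteq S$ *good* if there is a family of arbitrarily long paths inside $U$ whose losses are bounded above. By (b), $S$ is good. Choose a minimal good set $U$ and such a family $X$.

For each $u\in U$, the subpaths of members of $X$ that avoid $u$ have bounded length. Otherwise $U\setminus\{u\}$ would be good, by (c). So there is a $K_0$ such that any $K_0$ consecutive nodes of any $x\in X$ include all of $U$. In particular, every finite age along $x$ is below $K_0$.

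For $K\ge K_0$, truncation at $K$ therefore leaves $\Phi(x)$ unchanged. Prefix $x$ with at most $n$ nodes so that it starts at $v_0$. This can only lower ages, so (2) gives
$$R\|x\|-d(x)=\Phi(x)\le\mu_K(\|x\|+n)+MC.$$
Divide by $\|x\|$ and let $\|x\|\to\infty$ within $X$. We obtain $R\le\mu_K$, and Theorem 5 gives the reverse inequality. ∎

**Example 7.** The assumption on $\gamma$ cannot be dropped. Take the edges $aa$, $ab$, $ba$, with $\lambda=1$, $\gamma(a)=1/2$ and $\gamma(b)=1$. Visiting $b$ exactly at the times $1,4,9,\dots$ earns an average of $1$ from each node, so $2$ in total. An ultimately periodic path that visits $b$ with frequency $p$ earns $1$ if $p=0$, and $2-p/2$ if $p>0$. Hence no such path is optimal.

## 5 Conclusion and Open Problems

When all survival probabilities are below 1, paying the robot in installments turns its reward into a sum over distinct ages. The hardness and approximation theorems then follow from the largest value of this sum and from its tail.

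Two questions remain. The proof of Theorem 6 gives no bound on $K_0$, so it does not tell us when the algorithm has reached the exact value or how much memory is needed. It would also be interesting to know whether the infinite-horizon value decision problem is PSPACE-hard, as it is for the more flexible payoffs of [6].
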